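# Bounded Semantics for Modal Mu-Calculus and the Continuum Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Γ-bounded semantics of Hella, Kuusisto and Rönnholm stops every fixed point iteration of the modal mu-calculus at the ordinal Γ. We construct a sentence that is valid under the $\omega_3$-bounded semantics if and only if the continuum hypothesis holds. No smaller cardinal has such a sentence: adding $\omega_1$ Cohen reals and adding $\omega_2$ Cohen reals give the same Γ-validities for all $\Gamma\le\omega_2$. Our construction also shows that the bounds $\omega_1,\omega_2,\omega_3,\dots$ have pairwise different validities, and that a single sentence is valid at exactly those regular uncountable bounds that are weakly inaccessible.

## 1 Introduction

Hella, Kuusisto and Rönnholm [7] replace the parity games of the modal μ-calculus by games with ordinal clocks. The players choose clock values below a bound Γ, and all plays are finite. Every Γ gives a logic, whose set of valid sentences we denote by $\mathrm{Val}_\Gamma$. They show that the bound $\lambda^+$ gives the standard semantics on models with at most λ states, and that $\mathrm{Val}_\omega$ is a proper subset of the standard validities [7, Corollary 4.3, Proposition 5.3].

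**Contributions of this article.** We ask how far this analysis of validities extends to uncountable bounds. Such bounds are exact on all countable models, so one might hope for a single, effectively axiomatized logic. We prove the following.

1. One sentence is $\lambda^+$-satisfiable, for an infinite cardinal λ, exactly when $\lambda\le 2^{\aleph_0}$. Its negation is $\omega_3$-valid if and only if the continuum hypothesis (CH) holds. So, if ZFC is consistent, no algorithm or effective proof system can be proved in ZFC to capture $\mathrm{Val}_{\omega_3}$.
2. The sets $\mathrm{Val}_{\omega_n}$, $1\le n<\omega$, are pairwise different. Among regular uncountable bounds, one sentence is valid precisely at the weakly inaccessible ones.
3. The first result is optimal. For every infinite λ, the extensions by λ and by $\lambda^+$ Cohen reals agree on $\mathrm{Val}_\Gamma$ for all $\Gamma\le\lambda^+$. Hence $\omega_3$ is the least cardinal bound at which a validity expresses CH.

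**Motivation and method.** A player never suffers from owning a larger clock value. A sentence therefore cannot compare ordinals exactly, but only up to an unknown rescaling that may merge long intervals into points. We describe a set that must still have many long gaps after any such rescaling. The gaps can be addressed reliably by clocks, and we attach distinct reals to them.

**Notes on related work.** For CTL and ATL with bound ω, validity is decidable in ExpTime [4]. The Γ-bounded logic is a fragment of the countdown μ-calculus of Kołodziejski and Klin [9], who conjecture that its satisfiability problem is decidable. By our first result, no algorithm for it is provably correct in ZFC once $\omega_3$ is admitted as a countdown. Gouveia and Santocanale [5] show that all regular uncountable κ determine the same κ-continuous fragment of the μ-calculus. Our second result shows that bounded validity has no such collapse.

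Dependence on set theory is known for the monadic theory of $\omega_2$ [6] and for modal consequence over frames [13]. Our setting is ordinary validity over all Kripke models, in a propositional language without set quantifiers.

Comparing numbers up to rescaling by alternating quantifiers is an idea from asymptotic monadic second-order logic [1], and our colouring problems resemble the lossy tilings considered there. The ranks in Section 6 are versions of the signatures of Streett and Emerson [12].

## 2 Preliminaries

### 2.1 Bounded Compositional Semantics

Formulae are built from literals and labels $X$ by $\vee,\wedge,\Diamond,\Box,\mu X,\nu X$. For a monotone operator $F$, let $F_\mu^a$ and $F_\nu^a$ be its $a$-th approximants from below and from above. Under the *Γ-bounded semantics* ($\Gamma>0$), the formulae $\mu X\psi$ and $\nu X\psi$ denote $F^\Gamma_\mu$ and $F^\Gamma_\nu$, where $F$ is the operator defined by ψ. Equivalently,
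$$w\models\mu X\psi\iff\exists a<\Gamma\;\, w\in F(F_\mu^a),\qquad w\models\nu X\psi\iff\forall a<\Gamma\;\, w\in F(F_\nu^a).\tag{1}$$
Negation is defined by duality. For infinite Γ, the formula $\mathsf{AG}\,\psi:=\nu Z(\psi\wedge\Box Z)$ says that ψ holds at all reachable states.

### 2.2 Bounded Evaluation Games

Fix a sentence φ in which no label is bound twice. For a subformula occurrence ψ, let $X_1,\dots,X_{d(\psi)}$ be the labels bound strictly above it, outermost first. Eloise owns the μ-labels and their clocks, and Abelard owns the ν-labels and theirs.

A position is a triple $(w,\psi,c)$ with $c\in\Gamma^{d(\psi)}$. Literals, connectives and modalities have their usual rules. At a fixed point operator, the owner appends a value below Γ to $c$. At $X_i$, the owner chooses $a<c_i$, and play continues in the body of $X_i$ with clocks $(c_1,\dots,c_{i-1},a)$. A player who cannot move loses.

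This is the game of [7] with the clocks that are out of scope omitted. All plays are finite, and φ is true at $w$ iff Eloise wins from $(w,\varphi,\emptyset)$ [7, Proposition 3.4, Theorem 4.2]. "Winning position" means winning for Eloise. We use *monotonicity*: a winning position stays winning if her clocks are raised or his are lowered.

### 2.3 Facts from Set Theory

Arithmetic is ordinal arithmetic, except for the cardinal powers $2^{\aleph_0}$ and $\lambda^{\aleph_0}$. We write otp for order type. Besides standard facts on forcing [8], we use two theorems.

- **Milner–Rado [11].** For an infinite cardinal λ, every ordinal $\alpha<\lambda^+$ is a union of countably many sets of order type less than $\lambda^\omega$.
- **Kuratowski [10]; see also [3].** An infinite set $I$ has size at most $\aleph_n$ iff there is a map $f$ from $n$-element subsets of $I$ to countable subsets of $I$ such that every $(n+1)$-element set $u$ has a member $y\in f(u\setminus\{y\})$.

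## 3 Threshold Formulae

In this section we isolate the comparisons that clocks can make. Throughout, κ is a regular uncountable cardinal.

**Definition 3.1.** A *κ-structure* consists of a Kripke model with child relation $E$, a function $\mathrm{nx}$ on its states, a *weight* $h(u)\le\kappa$ for each state $u$, and a root $r$. We require that:

- the ranks $\mathrm{rk}(u)=\sup\{\mathrm{rk}(v)+1: uEv\}$ exist and are bounded below κ;
- $r$ is in the range of neither $E$ nor $\mathrm{nx}$, and the proposition $\mathsf s$ holds exactly at $r$.

*Threshold formulae* are built from literals and tests $h<\xi_i$ and $h\ge\xi_i$ ($1\le i\le K$) by $\wedge,\vee,\Diamond,\Box,\mathsf F,\mathsf G$. The modalities refer to $E$. The operators $\mathsf F$ and $\mathsf G$ mean "sometime" and "always" along $u,\mathrm{nx}(u),\mathrm{nx}^2(u),\dots$. Negations and implications abbreviate their negation normal forms.

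A κ-structure is an *exact model* of ψ if ψ holds at all states for all $\xi_1<\dots<\xi_K<\kappa$. It is a *lax model* if the same holds when each test $h<\xi_i$ is read as $h\le\xi_i$.

**Proposition 3.2.** *From a threshold formula ψ one can compute a μ-calculus sentence $\psi^*$, independent of κ, such that:*

1. *if ψ has an exact model among κ-structures, then $\psi^*$ is κ-satisfiable;*
2. *if $\psi^*$ is κ-satisfiable, then ψ has a lax model among κ-structures.*

*Proof.* Put $m=2K$ and take fresh propositions $q,t_1,\dots,t_m$. States satisfying $o:=\bigwedge_j\neg t_j$ are *ordinary*, and the others are *meters*. Define
$$\Diamond_E\theta:=\Diamond(o\wedge\neg q\wedge\theta),\qquad \Box_E\theta:=\Box(o\wedge\neg q\to\theta),\qquad \Box_{\rm nx}\theta:=\Box(o\wedge q\to\theta).$$
The sentence $\psi^*$ has three conjuncts. We consider only states reachable from the point of evaluation.

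The first conjunct asserts $\mathsf s\wedge o\wedge\Box\mathsf{AG}\neg\mathsf s$. It also asserts, under $\mathsf{AG}$, that at most one $t_j$ holds, that $t_j\to\Box t_{j+1}$ with $t_{m+1}=t_1$, and that $o\to\Box(o\vee t_1)\wedge\Diamond(o\wedge q)$.

The second conjunct is
$$\mu Z\big((\mathsf s\wedge\Box\mathsf{AG}\,Z)\vee(\neg\mathsf s\wedge\Box_EZ)\big).$$
Away from the initial state, its $a$-th approximant consists of the states of rank less than $a$ along $\Box_E$-edges. By (1), it says that these ranks are bounded below κ.

For the third conjunct, obtain $\psi^\circ$ from ψ by replacing

- $\Diamond,\Box$ by $\Diamond_E,\Box_E$;
- $\mathsf F\theta$ by $\mu Z(\theta\vee\Box_{\rm nx}Z)$ and $\mathsf G\theta$ by $\nu Z(\theta\wedge\Box_{\rm nx}Z)$;
- $h\ge\xi_i$ by $\Diamond(t_1\wedge\Diamond^{j-1}X_j)$, where $j=2i-1$;
- $h<\xi_i$ by $\Box(t_1\to\Box^{j-1}X_j)$, where $j=2i$.

The conjunct is
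$$\nu X_1\mu X_2\cdots\nu X_{m-1}\mu X_m\Big(\big(o\wedge\mathsf{AG}(o\to\psi^\circ)\big)\vee\bigvee_{j\text{ odd}}(t_j\wedge\Diamond^mX_j)\vee\bigvee_{j\text{ even}}(t_j\wedge\Box^mX_j)\Big).$$

Let $D(w)$ be the rank of $w$ along edges that enter meters, or ∞ if such edges form an infinite path from $w$. All meter successors of $w$ satisfy $D<\gamma$ iff $D(w)<\gamma+1$.

On $t_j$-states the body reduces to $\Diamond^mX_j$ or $\Box^mX_j$, and $m$ steps lead to $t_j$-states again. So the other operators have no effect there. By induction on $a$, the $a$-th approximant for $X_j$, restricted to $t_j$-states, is $\{D\ge m\cdot a\}$ for odd $j$ and $\{D<m\cdot a\}$ for even $j$. This holds whatever the values of the other labels, and $X_j$ is read only at $t_j$-states. Applying (1) to each operator in turn, we find that the third conjunct says:

> (†) $\forall a_1\exists a_2\cdots\forall a_{m-1}\exists a_m<\kappa$: the formula $\psi^\circ$ holds at all ordinary states, where the test using $X_j$ means $D\ge m\cdot a_j+j$ for odd $j$ and $D<m\cdot a_j+j$ for even $j$.

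*Proof of 1.* Given an exact model, take ordinary states $(r,0)$ and $(u,0),(u,1)$ for $u\ne r$. They inherit their propositions, and $q$ holds at the states $(u,1)$. Add meters $\langle\gamma,j\rangle$ satisfying $t_j$, for $\gamma<\kappa$ and $1\le j\le m$.

The successors of $(u,i)$ are $(v,0)$ for $uEv$, the state $(\mathrm{nx}(u),1)$, and $\langle\gamma,1\rangle$ for $\gamma<m\cdot h(u)$. The successors of $\langle\gamma,j\rangle$ are $\langle\gamma',j+1\rangle$ for $\gamma'<\gamma$, with the second index taken cyclically.

The first two conjuncts hold at $(r,0)$. At ordinary states $D=m\cdot h$, and the translated operators have their intended meanings. In (†), put $\xi_0=0$ and answer $a_{2i-1}$ by
$$a_{2i}=\xi_i=\max(a_{2i-1},\xi_{i-1})+1.$$
Each test then implies its translation. Since the tests occur positively, (†) holds.

*Proof of 2.* Given a model of $\psi^*$, keep its ordinary states. Let $E$ consist of the edges to ordinary $\neg q$-states, and let $\mathrm{nx}$ choose an ordinary $q$-successor. The translations of $\mathsf F$ and $\mathsf G$ imply the corresponding statements about $\mathrm{nx}$.

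Fix Skolem functions for (†). By regularity, there is a continuous increasing sequence $(\delta_\xi)_{\xi<\kappa}$ in κ, with $\delta_0=0$, such that $\delta_{\xi+1}>m\cdot a+m$ for every Skolem value $a$ at arguments at most $\delta_\xi$. Put $h(w)=\xi$ if $\delta_\xi\le D(w)<\delta_{\xi+1}$, and put $h(w)=\kappa$ if there is no such ξ.

Given $\xi_1<\dots<\xi_K$, use $a_{2i-1}=\delta_{\xi_i}$ in (†). The translation of $h\ge\xi_i$ then implies $h\ge\xi_i$, and the translation of $h<\xi_i$ implies $h\le\xi_i$. So we have a lax model. ∎

## 4 Reducing Colouring Problems to Satisfiability

We next describe a class of combinatorial statements that survive the lax reading.

**Definition 4.1.** A *colouring problem* Π consists of integers $1\le k\le l$, a finite nonempty alphabet Σ, and a formula χ. The formula is built by $\wedge,\vee,\mathsf F,\mathsf G$ from atoms $a(i_1,\dots,i_k)$, where $a\in\Sigma$ and the indices are distinct members of $\{1,\dots,l\}$.

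A *colouring* $c$ of a set $I$ assigns a word in $\Sigma^\omega$ to each $k$-tuple of distinct elements. Given distinct $x_1,\dots,x_l\in I$, the atom $a(i_1,\dots,i_k)$ holds at time $t$ if the $t$-th letter of $c(x_{i_1},\dots,x_{i_k})$ is $a$. The colouring is a *solution* if χ holds at time 0 for all distinct $x_1,\dots,x_l$.

Solvability depends only on $|I|$ and passes to subsets. We may assume that χ is invariant under permuting the indices, by taking the conjunction of all its permuted copies.

**Example 4.2.** Let $k=1$, $l=2$, $\Sigma=\{0,1\}$ and
$$\chi=\mathsf F\big((0(1)\wedge1(2))\vee(1(1)\wedge0(2))\big).$$
A solution is an injection into $\{0,1\}^\omega$. Thus one exists iff $|I|\le2^{\aleph_0}$.

**Theorem 4.3.** *From a colouring problem Π one can compute a sentence $\varphi_\Pi$ with the following properties.*

1. *If Π is solvable on an infinite cardinal λ, then $\varphi_\Pi$ is $\lambda^+$-satisfiable.*
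2. *If κ is regular and uncountable and $\varphi_\Pi$ is κ-satisfiable, then $\kappa=\lambda^+$ for some λ that is a countable union of sets on which Π is solvable.*

*Proof.* We use $K=2l$ thresholds, the letters of Σ, and propositions $\mathsf{lv},\mathsf{pt},\mathsf{col}$ for *levels*, *points* and *columns*. Define
$$\mathrm{in}_i:=(h\ge\xi_i\wedge h<\xi_{i+1}),\qquad \mathrm{hit}_i:=\Diamond(\mathsf{pt}\wedge\mathrm{in}_i),$$
$$\mathrm{box}_a(i_1,\dots,i_k):=\Diamond\big(a\wedge\mathrm{in}_{2i_1-1}\wedge\Diamond(\mathrm{in}_{2i_2-1}\wedge\cdots\wedge\Diamond\,\mathrm{in}_{2i_k-1})\big).$$
The last formula asks for a chain of $k$ states, starting at a child labelled $a$, with weights in the indicated intervals. Obtain $\chi'$ from χ by replacing each atom $a(\bar\imath)$ by $\mathrm{box}_a(\bar\imath)$. Let ψ be the conjunction of:

- **(A1)** $\mathsf s\to\Diamond(\mathsf{lv}\wedge h\ge\xi_1)$, and $\mathsf{lv}\to\Diamond\mathsf{col}$;
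- **(A2)** $\mathsf{lv}\wedge h\ge\xi_2\to\mathsf F(\mathsf{lv}\wedge\mathrm{hit}_1)$;
- **(A3)** $\mathrm{hit}_1\to\Box(\mathsf{pt}\wedge h\ge\xi_2\to\mathrm{hit}_1)$;
- **(A4)** $\mathsf{lv}\wedge\bigwedge_{i\le k}\neg\mathrm{hit}_{2i-1}\to\Box\big(\mathsf{col}\to\mathsf G\,\neg(\mathrm{box}_a(\pi)\wedge\mathrm{box}_b(\pi))\big)$, for all $a\ne b$ and all permutations π of $(1,\dots,k)$;
- **(A5)** $\mathsf{lv}\wedge\bigwedge_{i\le l}\neg\mathrm{hit}_{2i-1}\wedge\bigwedge_{i<l}\mathrm{hit}_{2i}\to\Box(\mathsf{col}\to\chi')$.

Put $\varphi_\Pi=\psi^*$.

*Proof of 1.* Let $\kappa=\lambda^+$ and let $c$ be a solution on λ. By Proposition 3.2, it suffices to build an exact model.

For each $\alpha<\kappa$, use Milner–Rado to write $\alpha=\bigcup_{n<\omega}A_{\alpha,n}$, with all order types below $\lambda^\omega$. List each set infinitely often. For each listed set $A$, compose $\xi\mapsto\mathrm{otp}(A\cap\xi)$ with an injection of $\mathrm{otp}(A)+1$ into λ. This gives $g_A:\kappa\to\lambda$ such that, for $\xi\le\eta$,
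$$g_A(\xi)=g_A(\eta)\iff A\cap[\xi,\eta)=\emptyset.\tag{2}$$

The root has children $y_{\alpha,0}$ for $\alpha<\kappa$. Each $y_{\alpha,n}$ is a level of weight α, and $\mathrm{nx}(y_{\alpha,n})=y_{\alpha,n+1}$. Writing $A=A_{\alpha,n}$, we attach the following states to $y_{\alpha,n}$.

- For every $\zeta\in A$ it has a point child of weight ζ. The children of this point are the points for the smaller members of $A$.
- It has a column child $z_0$, which starts a sequence of columns $z_{t+1}=\mathrm{nx}(z_t)$.
- For each $t$ and each $(\zeta_1,\dots,\zeta_k)\in\kappa^k$ with distinct $g_A$-values, a chain of $k$ states with these weights hangs below $z_t$. Its first state carries the $t$-th letter of $c(g_A(\zeta_1),\dots,g_A(\zeta_k))$.

All other weights are 0. We put $\mathrm{nx}(r)=y_{0,0}$ and let $\mathrm{nx}$ fix the remaining states. All ranks are below $\lambda^\omega+\omega<\kappa$.

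Axioms (A1)–(A3) are immediate. By (2), $g_A$ is constant on every interval that misses $A$, which gives (A4). Under the premise of (A5), $g_A$ is constant on each of the $l$ intervals $[\xi_{2i-1},\xi_{2i})$ and takes $l$ distinct values on them. At $z_t$, the box formulae then describe exactly the $t$-th letters that $c$ assigns to these values. Hence $\chi'$ holds at $z_0$.

*Proof of 2.* Proposition 3.2 gives a lax model. Under the lax reading, a positive occurrence of $\mathrm{in}_i$ denotes the closed interval $[\xi_i,\xi_{i+1}]$, and a negative occurrence denotes the open interval $(\xi_i,\xi_{i+1})$. The premises $h\ge\xi_2$ become $h>\xi_2$.

Let $P(u)$ be the set of weights below κ of the point children of $u$. Choose $\beta<\kappa$ above all ranks, and put $\varepsilon=\omega\cdot\beta$.

*Step 1: $\mathrm{otp}\,P(u)<\varepsilon$ for all $u$.* First let $v$ be a point child of $u$, and let $\delta\le h(v)$, $\delta<\kappa$, be a limit point of $P(u)$. For any $\eta<\delta$, pick $\zeta\in P(u)\cap(\eta,\delta)$. Axiom (A3) with $\xi_1=\eta$ and $\xi_2=\zeta+1$ shows that $P(v)$ meets $[\eta,\delta)$. So δ is also a limit point of $P(v)$.

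We now show by induction on ρ that $\mathrm{otp}\,P(u)\ge\omega\cdot\rho$ implies $\mathrm{rk}(u)\ge\rho$. For $\rho'<\rho$, let $v$ be a point child whose weight has index $\omega\cdot\rho'$ in $P(u)$. For $0<i\le\rho'$, the supremum of the first $\omega\cdot i$ members of $P(u)$ is a limit point of $P(v)$. Thus $\mathrm{otp}\,P(v)\ge\omega\cdot\rho'$, and so $\mathrm{rk}(u)>\mathrm{rk}(v)\ge\rho'$. This completes the induction. Since all ranks are below β, Step 1 follows.

*Step 2: κ is a successor.* Put $\theta=\omega\cdot\varepsilon$ and let $\lambda<\kappa$ be any infinite cardinal. By (A1), there is a level $y_0$ of weight at least $\theta\cdot\lambda$. Let $y_n=\mathrm{nx}^n(y_0)$ and
$$I_n=\{j<\lambda:\ y_n\text{ is a level and }P(y_n)\text{ meets }\{\theta\cdot j,\ \theta\cdot j+1\}\}.$$
Axiom (A2) gives $\lambda=\bigcup_nI_n$. Step 1 gives $|I_n|\le|\varepsilon|$, so $\lambda\le|\varepsilon|$. As λ was arbitrary, $\kappa=|\varepsilon|^+$. From now on take $\lambda=|\varepsilon|$.

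*Step 3: long gaps.* Fix $n$ with $I_n\neq\emptyset$ and write $P=P(y_n)$. For $j\in I_n$, consider the intervals
$$[\theta\cdot j+\omega\cdot i,\ \theta\cdot j+\omega\cdot(i+1)),\qquad 0<i<\varepsilon.$$
They form a sequence of order type ε, so by Step 1 one of them misses $P$. Let $\zeta_j$ be its first element. Then $P$ misses $[\zeta_j,\zeta_j+3]$. If $j<j'$ are in $I_n$, then $P$ meets $(\zeta_j+2,\zeta_{j'}+1)$, because it contains $\theta\cdot j'$ or $\theta\cdot j'+1$.

*Step 4: a solution on $I_n$.* Fix a column child $z$ of $y_n$. For distinct $j_1,\dots,j_k\in I_n$, say that a letter $a$ is *witnessed* at time $t$ if a chain of $k$ states starts at an $a$-labelled child of $\mathrm{nx}^t(z)$ and its $i$-th state has weight $\zeta_{j_i}+1$ or $\zeta_{j_i}+2$, for each $i$.

Apply (A4) with the threshold pairs $\zeta_{j_i},\zeta_{j_i}+3$, listed in increasing order. Its premise holds because the closed intervals miss $P$. Its conclusion concerns the open intervals, and says that at most one letter is witnessed at each time. Let the $t$-th letter of $c(j_1,\dots,j_k)$ be that letter if it exists, and an arbitrary letter otherwise.

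Now take $j_1<\dots<j_l$ in $I_n$ and apply (A5) with the pairs $\zeta_{j_i}+1,\zeta_{j_i}+2$. Its premise holds by Step 3, so $\chi'$ holds laxly at $z$. Each box formula in $\chi'$ now says that its letter is witnessed, and so implies the corresponding atom for $c$. Since χ is positive and invariant under permutations, $c$ is a solution on $I_n$. ∎

## 5 Validities at Uncountable Bounds

**Theorem 5.1.** *There are sentences $\varphi_{\mathfrak c}$, $\varphi_{\rm succ}$ and $\varphi_n$ ($n<\omega$) such that, for every regular uncountable κ:*

1. *$\varphi_{\mathfrak c}$ is κ-satisfiable iff $\kappa=\lambda^+$ for some $\lambda\le2^{\aleph_0}$;*
2. *$\varphi_{\rm succ}$ is κ-satisfiable iff κ is a successor cardinal;*
3. *$\varphi_n$ is κ-satisfiable iff $\kappa\le\omega_{n+1}$.*

*Proof.* Countable unions preserve infinite upper bounds on cardinality. So Theorem 4.3 gives 1 from Example 4.2, and it gives 2 from any problem that is solvable on every set.

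For 3, take $k=n+1$, $l=n+2$, $\Sigma=\{0,1\}$ and
$$\chi=\bigvee_\pi\mathsf F\,1(\pi)\ \wedge\ \mathsf G\big(0(1,\dots,n,n+1)\vee0(1,\dots,n,n+2)\big),$$
where π ranges over the permutations of $(1,\dots,n+1)$.

Given a solution on an infinite set, let $f(u)$ contain those $y$ for which $c(\bar x,y)$ contains a 1 for some enumeration $\bar x$ of $u$. The second conjunct makes $f(u)$ countable, and the first gives Kuratowski's condition. Conversely, given such an $f$, enumerate each $f(u)$. Put a 1 at time $t$ in $c(\bar x,y)$ exactly when $y$ is the $t$-th member of $f(\{x_1,\dots,x_n\})$. This is a solution. So the problem is solvable on $I$ iff $|I|\le\aleph_n$, and Theorem 4.3 applies. ∎

**Corollary 5.2.** *The sentence $\neg\varphi_{\mathfrak c}$ is $\omega_3$-valid iff CH holds. The sets $\mathrm{Val}_{\omega_n}$, $1\le n<\omega$, are pairwise different. For regular uncountable κ, the sentence $\neg\varphi_{\rm succ}$ is κ-valid iff κ is weakly inaccessible.*

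Forcing can make CH true or false, whereas $\Sigma^1_2$ statements are absolute by Shoenfield's theorem. This gives the following lower bound.

**Corollary 5.3.** *If ZFC is consistent, then no $\Sigma^1_2$ or $\Pi^1_2$ formula can be proved in ZFC to define $\mathrm{Val}_{\omega_3}$. In particular, no algorithm or effective proof system is provably sound and complete for it.*

## 6 Smaller Bounds Do Not Express CH

Theorem 5.1 uses the bound $\lambda^+$ to demand λ distinct reals. We now show that this loss of one cardinal is unavoidable. The idea is that each state of a model needs only λ bits of information beyond the ground model **V**.

### 6.1 Certificates

Fix φ and Γ. A *type* is a set $T$ of pairs $(\psi,c)$, with $c\in\Gamma^{d(\psi)}$, such that:

- $T$ does not contain both $(p,c)$ and $(\neg p,c')$;
- if $(\psi,c)\in T$ and ψ is a disjunction, a μ-formula or a μ-label, then some move leads to a pair in $T$;
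- if $(\psi,c)\in T$ and ψ is a conjunction, a ν-formula or a ν-label, then every move does.

Write $T\to T'$ if $(\Box\psi,c)\in T$ always implies $(\psi,c)\in T'$. A *certificate* is a family of types with two properties. Some member contains $(\varphi,\emptyset)$. For every member $T$ and every $(\Diamond\psi,c)\in T$, there is a member $T'$ with $T\to T'$ and $(\psi,c)\in T'$.

**Lemma 6.1.** *The sentence φ is Γ-satisfiable iff it has a certificate. If Γ is infinite and φ is Γ-satisfiable, then φ has a model with at most $|\Gamma|$ states.*

*Proof.* In a model, the sets of winning pairs at the states form a certificate. Conversely, take the members of a certificate as states, with the relation →. Make $p$ true at the types that contain some $(p,c)$. Eloise can keep the current pair in the current type, and she wins because plays are finite. For the size bound, close a type containing $(\varphi,\emptyset)$ under a choice of witnesses. ∎

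For a fixed ordinal Γ, being a type or a certificate is absolute between transitive models of ZFC.

### 6.2 Forgetting Large Clock Values

**Lemma 6.2.** *Let $\mathbf V[G]$ be a ccc extension and let κ be regular and uncountable. If φ is κ-satisfiable in $\mathbf V[G]$, then it has a certificate there in which every type belongs to $\mathbf V[x]$ for some $x\subseteq\mathbf V$, $x\in\mathbf V[G]$, of size less than κ.*

*Proof.* Work in $\mathbf V[G]$ with a model of φ whose states are ordinals below κ.

*Step 1: short positions.* A *short position* is a triple $(w,\psi,c)$, where $c$ is a tuple of ordinals below κ of length $|c|\le d(\psi)$. We define *goodness* by downward recursion on $|c|$. If $|c|=d(\psi)$, good means winning. Otherwise, $(w,\psi,c)$ is good if $(w,\psi,ca)$ is good for all sufficiently large $a<\kappa$.

Goodness inherits monotonicity in each clock. So the goodness of $(w,\psi,ca)$ is eventually constant in $a$. By regularity, there is a club $C\subseteq\kappa$ such that this constant is reached below $\delta\in C$ whenever $w$ and the entries of $c$ are below δ. Iterating this gives:

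> (∗) Let $w$ and the entries of $c$ be below $\delta\in C$. Let $e$ be an increasing tuple with entries at least δ and $|ce|=d(\psi)$. Suppose that for consecutive entries $a,a'$ of $e$, the interval $(a,a']$ meets $C$. Then $(w,\psi,ce)$ is winning iff $(w,\psi,c)$ is good.

*Step 2: a parity game.* The *limit game* is played on short positions. Abelard wins immediately at a position that is not good. At a good position $(w,\psi,c)$, Eloise wins immediately if ψ is a literal, a ◇-formula, or a label $X_i$ with $i\le|c|$.

At all other positions, $c$ stays unchanged. The rules for $\vee,\wedge,\Box$ are as usual, and operators and labels lead to the corresponding body. Eloise wins an infinite play iff the outermost label visited infinitely often is a ν-label. This is a parity game, so each player has a positional strategy that wins throughout that player's winning region [2, 14].

Fix such a strategy, a set $Z$ of positions won by that player and closed under moves consistent with the strategy, and a label $X$ owned by that player. Write $p\succ p'$ if a consistent path in $Z$ leads from $p$ to $p'$, stays inside the body of $X$, and includes a move from $X$. There is no infinite descending chain, since it would give a losing play. Let $r_X$ be the rank function of ≻. Along consistent moves inside the body of $X$, it never increases, and it decreases at moves from $X$.

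*Step 3: Eloise wins the limit game from every good position.* Suppose instead that Abelard wins from a good $(w,\psi,c)$ with the positional strategy τ. Put $s=|c|$. The set $Z$ of positions reachable under τ is countable, because Eloise chooses only at disjunctions. So his ranks on $Z$ are countable. Choose $\delta\in C$ above $c$ and above all states in $Z$.

We play the limit game and the bounded game in parallel. If the current limit position is $p=(w',\psi',c)$, the bounded position will be $(w',\psi',c\,v_{s+1}\cdots v_d)$ with $d=d(\psi')$. We maintain members $\delta\le e_{s+1}<\dots<e_d$ of $C$ such that
$$v_i\le e_i\ \text{ for μ-clocks},\qquad v_i\ge e_i+r_{X_i}(p)\ \text{ for ν-clocks}.$$
Initially, choose the values successively, with equalities here and with $e_{i+1}>v_i$. By (∗), the bounded position is winning. Let Eloise follow a winning strategy from it.

Abelard follows τ at conjunctions and boxes. At a fixed point operator we append a sufficiently large member of $C$ to $e$. At a ν-operator or a ν-label $X_i$ with $i>s$, Abelard plays $e_i+r_{X_i}(p')$, where $p'$ is the next limit position. At a label this is legal because the rank decreases. The inequalities are preserved.

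Every bounded position reached is winning. By monotonicity, it stays winning when $v$ is replaced by $e$. So by (∗), every limit position reached is good, and Abelard never wins after finitely many moves. Nor does Eloise, since τ is winning. Both plays are therefore infinite, which is impossible in the bounded game.

*Step 4: the types.* Fix a positional winning strategy σ for Eloise on the good positions. Her ranks $r_X$ are bounded by some nonzero $\theta<\kappa^+$. Choose a surjection $b:\kappa\to\theta$ in **V**. Shrink $C$ so that $r_X(p)\in b[\delta]$ whenever $\delta\in C$ and the state and clocks of $p$ are below δ. In a ccc extension, every club in κ contains a club of the ground model, so we may assume $C\in\mathbf V$.

For a state $w$ and $w<\gamma\in C$, let $T(w,\gamma)$ consist of the pairs $(\psi,v)$ for which there are $s\le d=d(\psi)$ and $e\in\kappa^d$ such that:

1. $e_1,\dots,e_s<\gamma\le e_{s+1}<\dots<e_d$, and $e_{s+1},\dots,e_d\in C$;
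2. $p=(w,\psi,e_1\cdots e_s)$ is good;
3. $v_i\le e_i$ for all ν-clocks, $v_i\ge e_i$ for μ-clocks with $i\le s$, and $v_i\ge e_i+u_i$ for μ-clocks with $i>s$, where
$$u_i=(\mathrm{otp}\,b[e_i]+1)\cdot(i-s)+\mathrm{otp}\big(b[e_i]\cap r_{X_i}(p)\big)<\kappa.$$

The last term is the usual canonical function for the ordinal $r_{X_i}(p)$, which may itself exceed κ.

This definition uses only $b$, $C$, and the values of goodness and of the ranks at positions with state $w$ and clocks below γ. These values form a set $x\subseteq\mathbf V$ of size less than κ, and $T(w,\gamma)\in\mathbf V[x]$.

Given condition 1, condition 2 is equivalent by (∗) to $(w,\psi,e)$ being winning. In particular, the literals in $T(w,\gamma)$ are true at $w$. We check the other conditions on types.

- At a disjunction follow σ, and at a conjunction take either move. Goodness is preserved and no $u_i$ increases.
- At an operator, make the limit move and append a sufficiently large $e_{d+1}\in C$. For a μ-operator, Eloise plays $e_{d+1}+u_{d+1}$. For a ν-operator, we take $e_{d+1}$ above Abelard's choice.
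- At $X_i$ with $i>s$, make the limit move to $p'$ and truncate $e$ to length $i$. Abelard's moves preserve $v_i\le e_i$. If $X_i$ is a μ-label, then $r_{X_i}(p')<r_{X_i}(p)$ and $r_{X_i}(p')\in b[\gamma]\subseteq b[e_i]$. So $u_i$ decreases strictly, and Eloise can play the new value of $e_i+u_i$. The other $u_j$ do not increase.
- At $X_i$ with $i\le s$, use the winning position $(w,X_i,e)$. For a μ-label, Eloise copies a winning move from it, which is legal since $e_i\le v_i$. For a ν-label, each move of Abelard is also legal there since $v_i\le e_i$. In both cases the chosen value becomes the new $e_i$, and $s$ becomes $i$.

Finally, suppose that $e$ witnesses $(\Diamond\psi,v)\in T(w,\gamma)$. Choose a successor $w'$ of $w$ with $(w',\psi,e)$ winning. Choose $\gamma'\in C$ above γ, $w'$ and the entries of $e$. Then $(\psi,v)\in T(w',\gamma')$, with $s=d$.

To see that $T(w,\gamma)\to T(w',\gamma')$, let $(\Box\psi',v')\in T(w,\gamma)$ be witnessed by $s$ and $e'$. Then $(w',\psi',e')$ is winning. Keep $e'$, and let $s'\ge s$ be the number of its entries below $\gamma'$. Condition 1 holds, and condition 2 follows from (∗). If $s'=s$, we have made a move of Abelard in the limit game, so no $u_i$ increases. If $s'>s$, each $u_i$ with $i>s'$ decreases, since its last term is at most $\mathrm{otp}\,b[e'_i]$. So condition 3 holds too.

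If φ is true at $w$, then $(\varphi,\emptyset)\in T(w,\gamma)$. Hence the sets $T(w,\gamma)$ form the required certificate. ∎

### 6.3 Cohen Extensions

Let $\mathbb P_S$ be the forcing by finite partial functions from $S$ to $\{0,1\}$.

**Theorem 6.3.** *Let λ be an infinite cardinal and let $G$ be $\mathbb P_{\lambda^+}$-generic over **V**. For every ordinal $0<\Gamma\le\lambda^+$, the models $\mathbf V[G{\restriction}\lambda]$ and $\mathbf V[G]$ have the same Γ-valid sentences.*

*Proof.* Certificates persist upwards, so it suffices to transfer satisfiability downwards. Call $S\subseteq\lambda^+$ *small* if $S\in\mathbf V$ and $|S|=\lambda$. By the ccc, each subset of **V** of size at most λ in $\mathbf V[G]$ belongs to $\mathbf V[G{\restriction}S]$ for a small $S$.

Suppose that φ is Γ-satisfiable in $\mathbf V[G]$. It then has a certificate each of whose types lies in such an extension. For $\Gamma=\lambda^+$ this follows from Lemma 6.2. For smaller Γ, every type has size at most λ. Let a condition $p_0$ force that $\dot{\mathcal F}$ is such a certificate.

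In **V**, partition λ into sets $B_n$, $n<\omega$, of size λ. Put $\mathbf V_n=\mathbf V[G{\restriction}\bigcup_{i<n}B_i]$. In $\mathbf V[G{\restriction}\lambda]$, let $\mathcal F'$ consist of all values $\dot T^g$ such that:

- $\dot T$ is a $\mathbb P_S$-name for some small $S$;
- $g$ is $\mathbb P_S$-generic over **V** and belongs to some $\mathbf V_n$;
- some $p\in g$ with $p\le p_0$ forces $\dot T\in\dot{\mathcal F}$ in $\mathbb P_{\lambda^+}$.

If a condition of $\mathbb P_S$ forces an absolute statement about $\mathbb P_S$-names in $\mathbb P_{\lambda^+}$, it also forces it in $\mathbb P_S$. So every member of $\mathcal F'$ is a type.

Some $p\le p_0$ forces a $\mathbb P_S$-name, with $S\supseteq\mathrm{dom}\,p$ small, to be a member of $\dot{\mathcal F}$ containing $(\varphi,\emptyset)$. Copy $G{\restriction}B_0$ onto $S$ and change finitely many bits to agree with $p$. This yields a member of $\mathcal F'$ containing $(\varphi,\emptyset)$.

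Now let $(\Diamond\psi,c)\in\dot T^g\in\mathcal F'$, with $S,n,p$ as in the definition. Strengthen $p$ within $g$ to force $(\Diamond\psi,c)\in\dot T$. Densely many $p'\le p$ have a $\mathbb P_{S'}$-name $\dot T'$, with $S'$ small, such that
$$p'\Vdash\ \dot T'\in\dot{\mathcal F}\ \wedge\ \dot T\to\dot T'\ \wedge\ (\psi,c)\in\dot T'.$$
Their restrictions to $S$ are dense below $p$ in $\mathbb P_S$. So we can choose such a $p'$ with $p'{\restriction}S\in g$. Enlarge $S'$ so that it contains $S\cup\mathrm{dom}\,p'$ and $|S'\setminus S|=\lambda$.

Copy $G{\restriction}B_n$ onto $S'\setminus S$ and change finitely many bits to agree with $p'$. The result is generic over $\mathbf V_n$, and hence over $\mathbf V[g]$. Together with $g$, it forms a $\mathbb P_{S'}$-generic $g'\in\mathbf V_{n+1}$ containing $p'$. Then $(\dot T')^{g'}\in\mathcal F'$ is the required successor of $\dot T^g$. Thus $\mathcal F'$ is a certificate. ∎

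**Corollary 6.4.** *Assume that ZFC is consistent. If Γ is finite or one of $\omega,\omega_1,\omega_2$, then there is no sentence whose Γ-validity is provably equivalent in ZFC to CH or to its negation. Thus $\omega_3$ is the least cardinal bound at which a validity expresses CH.*

*Proof.* Apply Theorem 6.3 with $\lambda=\omega_1$ over a model of CH. Both extensions preserve cardinals. The smaller one satisfies CH and the larger one does not. The last claim follows from Corollary 5.2. ∎

More generally, if $\lambda^{\aleph_0}=\lambda$ in **V**, then the continuum has size λ in the smaller extension and $\lambda^+$ in the larger one. So the condition $\lambda\le2^{\aleph_0}$ in Theorem 5.1 cannot be replaced by $\lambda^+\le2^{\aleph_0}$.

## 7 Conclusion and Future Directions

Although all its evaluation plays are finite, the bounded μ-calculus can express the continuum hypothesis as a validity. This happens at the bound $\omega_3$ and at no smaller cardinal.

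Our lower bound concerns what ZFC can prove about validity. It does not determine the Turing degree of $\mathrm{Val}_\Gamma$ in a given universe, and it does not address the complexity question for $\Gamma=\omega$ raised in [7]. We have also not settled whether CH can be expressed at an ordinal strictly between $\omega_2$ and $\omega_3$. Finally, the colouring problems of Section 4 are inherited by subsets. It would be interesting to know whether $\lambda^+$-satisfiability can express all existential second-order properties of λ.
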